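# A dimension threshold for the monotonic embedding of arbitrary inputs in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A power $d^p$ of a metric can be Euclidean when $d$ is not. An on-line system must choose $p$ from its learning set, before it sees the input. This paper determines the learning sets for which one exponent serves every input compatible with the triangle inequality. They are exactly the metric spaces that have a Hilbertian power and Assouad dimension less than 2. For $n$ landmarks in $R^m$, the best exponent that can be guaranteed is $1/2$ on the line, $(\ln\ln n-\ln\ln\ln n+O(1))/\ln n$ in the plane, and of order $n^{-(m-2)/(2m-2)}$ for $m\ge3$. It is of order $n^{-1/2}$ when the dimension is unrestricted.

*Keywords:* Monotonic embedding; Out-of-sample extension; Generalized roundness; Assouad dimension; Spatial maps

## 1. Introduction

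Courrieu (2002) proposed an incremental algorithm that embeds a data set exactly in a Euclidean space after a monotonic transform of its dissimilarities, such as $d\mapsto d^p$. Its main advantage is that a new input is placed without moving the learning set $S$. This advantage is lost if the input forces a smaller $p$. He therefore introduced the largest parameter $\alpha(\Omega|S)$ for which each element of a generalization set $\Omega$, taken alone, can be embedded together with $S$, and suggested estimating it by sampling $\Omega$. We ask whether the sampling can be avoided. If one knows only that the inputs obey the triangle inequality, which exponent is safe, and when does it stay away from zero as the learning set grows?

For a single metric space, twice the largest usable exponent is known as the generalized roundness, or supremal negative type (Lennard, Tonge, & Weston, 1997). Deza and Maehara (1990) proved that $p=0.72/n$ suits every metric on $n$ points. Complete bipartite graphs show that the order $1/n$ cannot be improved in that generality. As far as we know, no better order was available when all points but one lie in a Euclidean space of dimension at least 2. Work on adding a point to a scaling solution (Gower, 1968; Trosset & Priebe, 2008) concerns how to place the point, with the dissimilarities held fixed. The closest result in method is due to Schölpple and Steinwart (2024). They bound the packing numbers of a metric space whose Hölder functions lie in some reproducing kernel Hilbert space with bounded kernel, and obtain converses on Euclidean domains. Lemma 4 below is a version of their random sign argument. Our converse has to work in an abstract metric space, with a kernel prescribed by the metric, and has to meet an exact numerical bound.

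Section 3 reduces the question to the estimation of a seminorm. Sections 4 and 5 show that a safe exponent exists exactly when $S$ has a Hilbertian power and Assouad dimension less than 2 (Theorem 2). For bounded sets of finite Assouad dimension, allowing the exponent to depend on the input replaces the Assouad dimension by the box dimension (Theorem 3). Section 6 gives the sharp rates for $n$ Euclidean landmarks in every dimension (Theorem 4). The plane, which is the setting of Courrieu's navigation example, turns out to be the critical case.

## 2. Conventions and background

### 2.1. Notations

Throughout, $(S,d)$ is a metric space with at least two points, possibly infinite. We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ for a two-sided bound. Unless stated otherwise, such constants do not depend on $p$.

A *balanced vector* is a finitely supported family $\nu=(\nu_x)_{x\in S}$ of reals with sum zero. The unit mass at $x$ is $\delta_x$. For a function $w$ and a kernel $K$, put

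$$\nu(w)=\sum_x\nu_xw(x),\qquad K[\nu]=\sum_{x,z}\nu_x\nu_zK(x,z),\qquad E_p(\nu)=-\tfrac12\,d^{2p}[\nu].$$

### 2.2. Usual definitions

#### 2.2.1. Exponents

An exponent $p>0$ is *admissible* for $S$ if $(S,d^p)$ embeds isometrically in a Hilbert space. The supremum of the admissible exponents is $\alpha(S)$, with $\alpha(S)=0$ if there are none.

For admissible $p$, let $\|w\|_p\in[0,\infty]$ be the least $M$ such that

$$|\nu(w)|\le M\,E_p(\nu)^{1/2}\quad\text{for all balanced }\nu.$$

This seminorm vanishes on constants and is subadditive along pointwise convergent series. The symbol never denotes a Lebesgue norm.

#### 2.2.2. Dimensions

A set is *$r$-separated* if its distinct points are at distance at least $r$. The space $S$ is *$(C,m)$-homogeneous* if an $r$-separated subset of a ball of radius $R\ge r$ always has at most $C(R/r)^m$ points. The *Assouad dimension* $\dim_AS$ is the infimum of the $m$ for which this holds with some $C$. The *upper box dimension* of a bounded $S$ is the infimum of the $m$ such that its $r$-separated subsets have $O(r^{-m})$ points as $r\to0$.

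### 2.3. Useful theorems

**Theorem 1** (Schoenberg, 1937, 1938). *An exponent $q$ is admissible iff $E_q(\nu)\ge0$ for all balanced $\nu$. In that case the kernels $G_t=\exp(-td^{2q})$, $t>0$, are positive semidefinite, and every $p\in(0,q)$ is admissible. With $\theta=p/q$,*

$$E_p(\nu)=\frac{\theta}{2\Gamma(1-\theta)}\int_0^\infty G_t[\nu]\,t^{-1-\theta}\,dt.\tag{1}$$

In particular, admissibility can be checked on finite subsets, and it is preserved under limits.

*Fourier bound.* Let $S\subset R^m$ and $p\le1/4$. One has $\int(1-\cos\xi\cdot x)|\xi|^{-m-2p}d\xi=J|x|^{2p}$ with $J\asymp1/p$. Hence $E_p(\nu)\asymp p\int|\hat\nu|^2|\xi|^{-m-2p}d\xi$. By the Cauchy–Schwarz inequality, every smooth compactly supported $v$ satisfies

$$\|v\|_p^2\lesssim p^{-1}\int|\hat v(\xi)|^2|\xi|^{m+2p}\,d\xi,\tag{2}$$

with a constant depending only on $m$.

## 3. The safe exponent of a learning set

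This section defines the quantity under study and expresses it through the seminorm $\|\cdot\|_p$.

**Definition 1.** An *input* for $S$ is a function $f:S\to(0,\infty)$ such that

$$|f(x)-f(z)|\le d(x,z)\le f(x)+f(z)\quad\text{for all }x,z\in S.$$

Equivalently, $f=d(y,\cdot)$ for a metric space $S\cup\{y\}$ extending $S$ (Katětov, 1988).

**Definition 2.** The *safe exponent* of $S$ is $\lambda(S)=\inf\alpha(S\cup\{y\})$, the infimum being taken over all inputs.

Thus $\lambda(S)$ is the worst value of $\alpha(\Omega|S)$ for the power transform and metric $\Omega$.

An input for a finite subset $A$ extends to $S$ by the formula

$$f(x)=\min_{z\in A}\,\big(f(z)+d(z,x)\big),\tag{3}$$

which also extends 1-Lipschitz functions. It follows that $\lambda(S)$ is the infimum of $\lambda(A)$ over finite $A\subset S$. Adding a midpoint to two points shows that $\lambda(S)\le1$.

**Example 1.** Some restriction on the inputs is necessary. Let $S$ consist of two points at distance 1, and let $y_k$ have dissimilarity $1/k$ to both. Then $\alpha(S\cup\{y_k\})=\ln2/\ln k\to0$. The positivity of $\alpha(\Omega|S)$ asserted in Corollary 3 of Courrieu (2002) therefore fails for general dissimilarities. For finite $S$, metric $\Omega$ and the power transform, it holds by the bound of Deza and Maehara.

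**Lemma 1.** *Let $p$ be admissible for $S$, let $f=d(y,\cdot)$ be an input, and let $a\in S$. Then $p$ is admissible for $S\cup\{y\}$ iff*

$$\|f^{2p}-d(a,\cdot)^{2p}\|_p\le2f(a)^p.$$

**Proof.** Put $h=f^{2p}-d(a,\cdot)^{2p}$. The balanced vectors on $S\cup\{y\}$ are the $t(\delta_y-\delta_a)+\nu$, with $t$ real and $\nu$ balanced on $S$. On such a vector, $E_p$ equals $t^2f(a)^{2p}-t\nu(h)+E_p(\nu)$. This is nonnegative for all $t$ iff $\nu(h)^2\le4f(a)^{2p}E_p(\nu)$. □

The function $h$ is singular at $a$, and its seminorm does not tend to zero with $p$. The next lemma isolates the singular part and shows that it uses only about $\sqrt2$ of the allowance 2. Given $0<q\le1/2$, put

$$k=\lceil1/(2q)\rceil,\qquad B(t)=1-(1-e^{-t})^k=\sum_{l=1}^k\beta_le^{-lt}.\tag{4}$$

Note that $\sum_l\beta_l=1$ and $e^{-t}\le B(t)\le ke^{-t}$.

**Lemma 2.** *Let $q\le1/2$ be admissible for $S$, and let $p\le q/2$. Let $f=d(y,\cdot)$ be an input with $\min f=f(a)=1$, and put $u=d(a,\cdot)$. There is a continuous function $\psi$ on $[0,\infty)$, differentiable on $(0,\infty)$, with*

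$$|\psi(s)-(1+s)^{2p}|\lesssim p(1+s)^{2p-1},\qquad|\psi'(s)-2p(1+s)^{2p-1}|\lesssim p(1+s)^{2p-2},\tag{5}$$

*such that $w=(f^{2p}-\psi(u))/p$ has the following properties.*

(i) *With $\omega_0=(1+u)^{2p-1}$, one has $|w|\lesssim\omega_0$ and $|w(x)-w(z)|\lesssim(\omega_0(x)+\omega_0(z))\,d(x,z)$.*

(ii) *Let $a\in A\subset S$. If $p\le c$ and $p\|w\|_p\le1/2$, the seminorm being computed on $A$, then $p$ is admissible for $A\cup\{y\}$.*

*Here $c>0$ and the implied constants depend only on $q$.*

**Proof.** *Step 1.* Let $\theta=p/q\le1/2$ and $I=\int_0^\infty(1-B(t))t^{-1-\theta}dt$. Then $I=1/\theta+O(1)$ and $I\gtrsim1/\theta$, so that $1/I=\theta(1+O(\theta))$. Define

$$H(s)=\frac1I\int_1^\infty B(ts^{2q})\,t^{-1-\theta}dt,\qquad\psi(s)=s^{2p}+H(s).$$

For $s\ge1$, both $H$ and $H'$ are $O(p\exp(-s^{2q}))$, which gives (5). For $s\le1$, use the identity $s^{2p}=I^{-1}\int_0^\infty(1-B(ts^{2q}))t^{-1-\theta}dt$ to write

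$$\psi(s)=\frac1I\Big(\frac1\theta+\int_0^1(1-e^{-ts^{2q}})^k\,t^{-1-\theta}dt\Big).$$

Hence $\psi(s)=1+O(p)$ and $|\psi'(s)|\lesssim ps^{2qk-1}\le p$, which again gives (5).

*Step 2.* Since $\max(1,u-1)\le f\le1+u$, one has

$$0\le1+u-f\le2,\qquad f\ge(1+u)/3.\tag{6}$$

Statement (i) follows from (5), (6) and the mean value theorem, because $f$ and $u$ are 1-Lipschitz.

*Step 3.* Expanding $B$ and changing variables gives

$$H(u(x))=\frac1I\int_1^\infty G_t(a,x)\,\chi(t)\,t^{-1-\theta}dt,\qquad\chi(t)=\sum_{l\le\min(k,t)}\beta_l\,l^\theta.$$

The function $\chi$ is bounded, and equals $1+O(\theta)$ for $t\ge k$. Thus $\int_1^\infty\chi^2t^{-1-\theta}dt=1/\theta+O(1)$. Positive semidefiniteness gives $|\nu(G_t(a,\cdot))|^2\le G_t[\nu]$. By the Cauchy–Schwarz inequality and (1),

$$\|H(u)\|_p^2\le\frac1{I^2}\Big(\frac1\theta+O(1)\Big)\frac{2\Gamma(1-\theta)}\theta=2+O(\theta).$$

So $\|H(u)\|_p\le3/2$ for $p\le c$, on $S$ and hence on $A$. As $f^{2p}-u^{2p}=H(u)+pw$, Lemma 1 gives (ii). □

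## 4. Dimension as an obstruction

We now show that a safe exponent limits the number of well separated points in $S$.

**Lemma 3.** *If $0<p\le\lambda(S)$ and $S$ has diameter at most $D$, then every 1-Lipschitz function $w$ satisfies $\|w\|_p\le4D^{1-p}/p$.*

**Proof.** After rescaling and subtracting a constant, we may assume $D=1$ and $w(a)=0$ for some $a$, so that $|w|\le1$. Since $p\le1$, the map $t\mapsto2(1+pt/2)^{1/(2p)}$ is 1-Lipschitz on $[-1,1]$, with values at least $\sqrt2$. Therefore

$$f_\pm=2(1\pm pw/2)^{1/(2p)}$$

are inputs, with $f_\pm(a)=2$ and $f_+^{2p}-f_-^{2p}=4^ppw$. Applying Lemma 1 to both gives $4^pp\|w\|_p\le4\cdot2^p$. □

**Lemma 4.** *Let $S$ have diameter at most 1, and let $p<1$ be admissible. Suppose that $\|w\|_p\le M$ for all 1-Lipschitz $w$. Then, for $r\le1$, every $r$-separated subset has at most $Cr^{2p-2}$ points, where $C$ depends only on $p$ and $M$.*

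**Proof.** Let $X_0$ be a single point, and let $X_j\supset X_{j-1}$ be a maximal $2^{-j}$-separated set. Every point of $S$ is within $2^{-j}$ of $X_j$.

Fix $j\ge1$, put $s=2^{-j}$, and take distinct points $x_1,\dots,x_n$ of $X_j\setminus X_{j-1}$. Choose $z_i\in X_{j-1}$ with $d(x_i,z_i)\le2s$. By averaging over signs, there are $\epsilon_i=\pm1$ such that $\nu=\sum_i\epsilon_i(\delta_{x_i}-\delta_{z_i})$ has $E_p(\nu)\le n(2s)^{2p}$.

The function equal to $\epsilon_is/2$ at $x_i$ and to 0 at each $z_i$ extends to a 1-Lipschitz function $w$, with $\nu(w)=ns/2$. Hence $n\le16M^2s^{2p-2}$. Summing over the levels gives $|X_j|\le C'2^{j(2-2p)}$. Finally, an $r$-separated set has at most $|X_j|$ points as soon as $2^{1-j}<r$. □

## 5. Learning sets of dimension less than two

For the converse, we must bound $\|w\|_p$ for Lipschitz functions on an abstract metric space, where (2) is not available. We do so by successive approximations with polynomials in Gaussian kernels.

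In Lemmas 5 and 6, $S$ is finite and $(C,m_0)$-homogeneous, $q\le1/2$ is admissible, and $p\le q/2$. Constants may depend on $q$, $C$ and $m_0$. We fix a weight $\omega>0$ such that $\omega(x)\le(1+d(x,z))\,\omega(z)$ for all $x,z$.

**Definition 3.** For $0<r\le1$, let $F(r)$ be the convex set of functions $w$ such that

$$|w(x)|\le r\,\omega(x),\qquad|w(x)-w(z)|\le(\omega(x)+\omega(z))\,d(x,z).$$

Let $W(r)$ be the maximum of $\sum_{x\in X}\omega(x)^2$ over the $r$-separated sets $X\subset S$.

**Lemma 5.** *There is a constant $A\ge1$ with the following property. For every $\epsilon\in(0,1)$ and $w\in F(r)$, there is a function $g$ such that*

$$(w-g)/A\in F(\epsilon r),\qquad\|g\|_p\le C_\epsilon\,p^{-1/2}\,r^{1-p}\,W(\epsilon r)^{1/2}.$$

*The constant $C_\epsilon$ may depend on $\epsilon$, but $A$ does not.*

**Proof.** *Step 1 (an approximate partition of unity).* Put $s=\epsilon r$, and let $\{x_i\}$ be a maximal $s$-separated set. Write $u_i=d(x_i,\cdot)/s$ and $e_i=\exp(-u_i^{2q})$. By homogeneity, for each $\eta>0$,

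$$\sup_x\sum_i(1+u_i(x))^2\,e_i(x)^\eta\le C(\eta).\tag{7}$$

Fix $\tau\in[1,2]$, and put $b_i=B(\tau u_i^{2q})$ with $B$ as in (4). Then $e_i^2\le b_i\le ke_i$. Since $2qk\ge1$, the derivative of $u\mapsto B(\tau u^{2q})$ is $O(\exp(-u^{2q}))$ on all of $(0,\infty)$. Thus

$$|b_i(x)-b_i(z)|\lesssim e_i(x)\,d(x,z)/s\qquad\text{if }d(x,z)\le s.$$

The sum $\sigma=\sum_ib_i$ takes its values in a fixed interval $[e^{-2},C_1]$, and $|\sigma(x)-\sigma(z)|\lesssim d(x,z)/s$ for the same pairs.

By the Weierstrass theorem, there is a polynomial $P$ such that $Q(t)=1-tP(t)$ satisfies $|Q|,|Q'|\le\epsilon$ on this interval. It depends only on $\epsilon$ and $C_1$. Since $P=(1-Q)/t$, both $P$ and $P'$ are bounded there independently of $\epsilon$. The functions $\phi_i=P(\sigma)b_i$ therefore satisfy $\sum_i\phi_i=1-Q(\sigma)$ and

$$|\phi_i|\lesssim e_i,\qquad|\phi_i(x)-\phi_i(z)|\lesssim e_i(x)\,d(x,z)/s\quad\text{if }d(x,z)\le s,$$

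with constants independent of $\epsilon$.

*Step 2 (the remainder).* Put $g_\tau=\sum_iw(x_i)\phi_i$. For all $x,z$,

$$g_\tau(z)=w(x)-w(x)Q(\sigma(z))+\sum_i\big(w(x_i)-w(x)\big)\phi_i(z).\tag{8}$$

The condition on $\omega$ gives $|w(x_i)-w(x)|\le s\,\omega(x)(1+u_i(x))^2$. Taking $z=x$ in (8), and using (7), we get $|g_\tau-w|\lesssim\epsilon r\omega+s\omega=2s\omega$. Subtracting (8) at $z$ from (8) at $x$, we get, for $d(x,z)\le s$,

$$|g_\tau(x)-g_\tau(z)|\lesssim(\epsilon r+s)\,\omega(x)\,d(x,z)/s=2\,\omega(x)\,d(x,z).$$

For $d(x,z)>s$, the increment of $w-g_\tau$ is controlled by its pointwise bound. Hence $(w-g_\tau)/A\in F(s)$, with $A$ independent of $\epsilon$ and $\tau$. By convexity, the same holds for $g=\int_1^2g_\tau\,d\tau$.

*Step 3 (the seminorm).* From now on, constants may depend on $\epsilon$. Put $t=\tau s^{-2q}$, and choose a map $v$ into a Hilbert space with $|v(x)-v(z)|^2=t\,d(x,z)^{2q}$. Write $v_i=v(x_i)$. Expanding $P$ and $B$ expresses $g_\tau$ as a fixed finite linear combination of functions

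$$\Psi_\tau(x)=\sum_{\mathbf i=(i_0,\dots,i_L)}w(x_{i_0})\exp\Big(-\sum_{l=0}^Lk_l\,|v(x)-v_{i_l}|^2\Big),$$

where $L\le\deg P$ and $1\le k_l\le k$. Put

$$K=\sum_lk_l,\qquad\zeta_{\mathbf i}=\frac1K\sum_lk_lv_{i_l},\qquad V_{\mathbf i}=\sum_lk_l|v_{i_l}-\zeta_{\mathbf i}|^2.$$

The sum in the exponent equals $K|v(x)-\zeta_{\mathbf i}|^2+V_{\mathbf i}$. The Gaussian kernel is positive semidefinite on the whole Hilbert space, so the Cauchy–Schwarz inequality gives

$$\nu(\Psi_\tau)^2\le G_{Kt}[\nu]\sum_{\mathbf i,\mathbf j}|w(x_{i_0})w(x_{j_0})|\exp\big(-V_{\mathbf i}-V_{\mathbf j}-K|\zeta_{\mathbf i}-\zeta_{\mathbf j}|^2\big).$$

Any two of the $2L+2$ vectors indexed by $\mathbf i$ and $\mathbf j$ are at squared distance at most $3(V_{\mathbf i}+V_{\mathbf j}+|\zeta_{\mathbf i}-\zeta_{\mathbf j}|^2)$. The last exponential is therefore at most the product of $e_i(x_{i_0})^{1/(6L+3)}$ over the $2L+1$ indices $i=i_1,\dots,i_L,j_0,\dots,j_L$.

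By symmetry, the double sum does not decrease when $|w(x_{i_0})w(x_{j_0})|$ is replaced by $w(x_{i_0})^2$. Then (7) yields

$$\nu(\Psi_\tau)^2\lesssim r^2\,W(s)\,G_{Kt}[\nu].$$

By (1), $\int_1^2G_{K\tau s^{-2q}}[\nu]\,d\tau\lesssim p^{-1}s^{-2p}E_p(\nu)$. Integrating over $\tau$ gives the required bound on $\|g\|_p$. □

**Lemma 6.** *Suppose in addition that $W(s)\le Ms^{-m}$ for $s\le1$, where $0<m<2$, and that $p\le(2-m)/8$. Then every $w\in F(1)$ satisfies $\|w\|_p\lesssim(M/p)^{1/2}$, with a constant that may also depend on $m$.*

**Proof.** Fix $\epsilon$ with $A\epsilon^{(2-m)/4}\le1/2$. Starting from $w_0=w$, Lemma 5 gives decompositions $w_j=g_j+Aw_{j+1}$, with $w_j\in F(\epsilon^j)$ and

$$\|g_j\|_p\lesssim(M/p)^{1/2}\,\epsilon^{j(1-p-m/2)}.$$

Since $A^jw_j\to0$ pointwise, $w=\sum_jA^jg_j$. As $1-p-m/2\ge(2-m)/4$, the seminorms of the terms are $O(2^{-j}(M/p)^{1/2})$. □

**Theorem 2.** *For every metric space $S$, the two following statements are equivalent:*

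(i) $\lambda(S)>0$;

(ii) $\alpha(S)>0$ *and* $\dim_AS<2$.

*When they hold, $\dim_AS\le2-2\lambda(S)$. Moreover, if $q$ is admissible and $S$ is $(C,m)$-homogeneous with $m<2$, then $\lambda(S)$ has a positive lower bound depending only on $q$, $C$ and $m$.*

**Proof.** *Step 1.* Assume (i). Clearly $\alpha(S)>0$. Let $0<p<\lambda(S)$. Every ball of $S$ has safe exponent at least $p$, and this is unaffected by rescaling. By Lemmas 3 and 4, $S$ is $(C,2-2p)$-homogeneous for some $C$. Hence $\dim_AS\le2-2\lambda(S)<2$.

*Step 2.* Assume that $q\le1/2$ is admissible and that $S$ is $(C,m)$-homogeneous with $0<m<2$. These assumptions pass to subsets and are scale invariant. It thus suffices to treat a finite $S$ and an input with $\min f=f(a)=1$.

Let $p\le\min(q/2,(2-m)/8)$, and take $w$ from Lemma 2. Put $\gamma=(2+m)/4$ and $\omega=(1+d(a,\cdot))^{-\gamma}$, which is an allowed weight because $\gamma\le1$. Since $\gamma\le1-2p$, Lemma 2(i) places $w$ in a constant multiple of $F(1)$. Since $2\gamma>m$,

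$$W(s)\le\sum_{j\ge0}2^{-2\gamma j}\,C\,(2^{j+1}/s)^m\lesssim s^{-m}.$$

Lemma 6 gives $p\|w\|_p\lesssim\sqrt p$. So Lemma 2(ii) applies for all $p$ below a threshold depending only on $q$, $C$ and $m$. □

**Corollary 1.** *If $\lambda(S)>0$, then for each integer $j$ one exponent is admissible for all metric spaces obtained by adding $j$ points to $S$.*

**Proof.** Adding a point to a $(C,m)$-homogeneous space gives a $(2^mC+1,m)$-homogeneous space. Apply the last statement of Theorem 2 successively to the $j$ points. □

If the exponent may be chosen after the input is seen, the threshold is the same but the notion of dimension changes.

**Theorem 3.** *Let $S$ be bounded and of finite Assouad dimension. Then $\alpha(S\cup\{y\})>0$ for every input iff $\alpha(S)>0$ and $S$ has upper box dimension less than 2.*

**Proof.** *Sufficiency.* If $\inf f=0$, then $y$ is a limit of points of $S$, and $\alpha(S\cup\{y\})=\alpha(S)$. Otherwise $f$ lies between two positive constants. The same is then true of the scaling factors that normalize $\min f$ to 1 on the finite subsets of $S$. With $\omega=1$, we therefore have $W(s)\le Ms^{-m}$ for some $m<2$, uniformly over these rescaled subsets. Lemmas 6 and 2 apply as above.

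*Necessity.* Clearly $\alpha(S)>0$. Rescale $S$ to diameter 1 and fix $a\in S$. Let $\mathcal L$ be the set of 1-Lipschitz functions vanishing at $a$. It is convex, and complete for the uniform distance.

For $j\ge2$, let $\mathcal L_j$ consist of the $v\in\mathcal L$ such that $1/j$ is admissible for the extension defined by the input $2+v$. These sets are closed and cover $\mathcal L$. By Baire's theorem, some $\mathcal L_j$ has an interior point $v_0$ relative to $\mathcal L$. It then contains $(1-\eta)v_0+\eta\mathcal L$ for some $\eta\in(0,1)$.

Put $p=1/j$ and $f_0=2+(1-\eta)v_0$. Choose $\zeta>0$ so small that both partial derivatives of

$$\Theta(b,t)=(b^{2p}+\zeta t)^{1/(2p)}-b$$

are bounded by $\eta/2$ on $[1,3]\times[-1,1]$. For every $w\in\mathcal L$, the function $\Theta(f_0,w)$ then belongs to $\eta\mathcal L$. So $p$ suits both inputs $f_0$ and $f=f_0+\Theta(f_0,w)$. As $f^{2p}-f_0^{2p}=\zeta w$, Lemma 1 gives $\|w\|_p\le8/\zeta$. By Lemma 4, the upper box dimension is at most $2-2p$. □

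## 6. Finite sets of Euclidean landmarks

By Theorem 2, no exponent is safe for all finite subsets of $R^m$ when $m\ge2$. This section determines how fast the exponent must decrease with their size.

**Definition 4.** Let $\Lambda_m(n)$ be the infimum of $\lambda(S)$ over the $n$-point subsets of Euclidean $R^m$. Let $\Lambda_\infty(n)$ be the same infimum over the $n$-point subsets of Hilbert space. Both are nonincreasing in $n$.

**Lemma 7.** *Let $S\subset R^m$ have $n$ points, with $m\ge2$. Let $p\le1/4$ and $\kappa=(2-2p)/m$. If $v$ is a compactly supported 1-Lipschitz function on $R^m$ and $\int|\nabla v|^2\le\eta$, then, on $S$,*

$$\|v\|_p^2\lesssim n\Big(\frac{\eta}{np}\Big)^\kappa,$$

*with a constant depending only on $m$.*

**Proof.** *Step 1.* Put $\rho=(\eta/(np))^{1/m}$, so that the claimed bound is $n\rho^{2-2p}$. Let $\phi$ be a smooth probability density supported in the unit ball, and put $\phi_r=r^{-m}\phi(\cdot/r)$. With $r_j=2^{-j}\rho$, write

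$$v=v*\phi_\rho+\sum_{j\ge1}v_j,\qquad v_j=v*(\phi_{r_j}-\phi_{r_{j-1}}).$$

The function $|\hat\phi(\xi)|^2|\xi|^{m-2+2p}$ is bounded. Hence (2) gives

$$\|v*\phi_\rho\|_p^2\lesssim p^{-1}\rho^{2-m-2p}\eta=n\rho^{2-2p}.$$

*Step 2.* For $0\le i\le m$, the derivatives of order $i$ of $v_j$ are $O(r_j^{1-i})$. Let $\chi_l$ be the convolution of $\phi_{r_l}$ with the indicator of the $r_l$-neighbourhood of $S$. It equals 1 on $S$, its support has volume $O(nr_l^m)$, and its derivatives of order $i$ are $O(r_l^{-i})$. For $l\ge j$, Plancherel's theorem gives

$$\int|\widehat{v_j\chi_l}|^2\,(1+r_l|\xi|)^{2m}\,d\xi\lesssim n\,r_j^2\,r_l^m.$$

Put $L=\lceil1/p\rceil$ and $U=L^{-1}\sum_{l=j}^{j+L-1}v_j\chi_l$. This function agrees with $v_j$ on $S$. Summing two geometric series shows that

$$\sum_lr_l^{m+2p}(1+r_l|\xi|)^{-2m}\lesssim|\xi|^{-m-2p}.$$

The Cauchy–Schwarz inequality with these weights yields

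$$\int|\hat U|^2|\xi|^{m+2p}d\xi\lesssim L^{-2}\sum_{l=j}^{j+L-1}n\,r_j^2\,r_l^{-2p}\le4p\,n\,r_j^{2-2p}.$$

By (2), $\|v_j\|_p\lesssim\sqrt n\,r_j^{1-p}$. Summing over $j$ finishes the proof. □

The next lemma does not depend on the dimension. Its Hilbert–Schmidt estimate extends the observation that the entrywise square of an $n\times n$ correlation matrix dominates $1/n$ times the all-ones matrix (Vybíral, 2020). Related bounds appear in the theory of magnitude (Asao & Gomi, 2025; Gomi & Meckes, 2025).

**Lemma 8.** *Let $S$ be an $n$-point subset of Hilbert space, with $n$ larger than an absolute constant, and let $p\le1/\ln n$. If $v$ is 1-Lipschitz on $S$ and $|v|\le1$, then $\|v\|_p\lesssim\sqrt n$, with an absolute constant.*

**Proof.** We use Theorem 1 with $q=1$. Let $\Phi_t(x)$, $x\in S$, be unit vectors with Gram matrix $G_t$. They are linearly independent, and $|\Phi_t(x)-\Phi_t(z)|\le\sqrt{2t}\,d(x,z)$.

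*Step 1.* Suppose that all points of $Z\subset S$ are at distance at least $r$ from $x$. We claim that the projection of $\Phi_t(x)$ on the span of $\Phi_t(Z)$ has length at most

$$\epsilon_t=\sqrt n\,\exp(-tr^2/n).$$

To see this, realize $\Phi_t$ as $\Phi_{t/n}^{\otimes n}$. For each $z\in Z$, take the normalized component of $\Phi_{t/n}(x)$ orthogonal to $\Phi_{t/n}(z)$. Form the tensor product of these vectors, completed to $n$ factors by copies of $\Phi_{t/n}(x)$. This unit vector is orthogonal to $\Phi_t(Z)$. Its squared scalar product with $\Phi_t(x)$ is $\prod_{z\in Z}(1-G_{t/n}(x,z)^2)\ge1-\epsilon_t^2$, which proves the claim.

*Step 2.* Call *$r$-clusters* the components of the graph that joins points of $S$ at distance less than $r$. Let $U$ be a function equal to a constant $c_i\in[-1,1]$ on the $i$th cluster. Let $P_i$ be the orthogonal projection on the span of the $\Phi_t(x)$ with $x$ in the first $i$ clusters, and let $P_0=0$. Define

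$$M_t=\sum_ic_i(P_i-P_{i-1}),\qquad g_t(x)=\langle M_t\Phi_t(x),\Phi_t(x)\rangle.$$

The operator $M_t$ has norm at most 1 and rank at most $n$. The number $\nu(g_t)$ is its Hilbert–Schmidt product with $\sum_x\nu_x\Phi_t(x)\otimes\Phi_t(x)$. Hence $\nu(g_t)^2\le n\,G_{2t}[\nu]$.

For $x$ in the $i$th cluster,

$$g_t(x)-U(x)=\big\langle(M_t-c_i)P_{i-1}\Phi_t(x),\,P_{i-1}\Phi_t(x)\big\rangle.$$

By Step 1, $|g_t-U|\le2\epsilon_t^2$. The difference quotients of $g_t-U$ are at most $4\epsilon_t\sqrt{2t}$ within a cluster, and at most $4\epsilon_t^2/r$ between clusters.

Put $T=(n/r)^2$. For $t\ge T$, one has $r\sqrt t\,\epsilon_t\le n^{3/2}e^{-n}$. Let $g$ be the average of $g_t$ for the probability density $pT^pt^{-1-p}$ on $[T,\infty)$. Using (1), we obtain

$$\|g\|_p\lesssim\sqrt n\,(n/r)^p,\qquad|U-g|\lesssim n^2e^{-n},\qquad\operatorname{Lip}(U-g)\lesssim n^2e^{-n}/r.\tag{9}$$

*Step 3.* Put $r_j=2^{-j}/n$. The $r_j$-clusters have diameter at most $2^{-j}$, and they are single points for large $j$. Let $V_j(x)$ be the minimum of $v$ on the $r_j$-cluster of $x$. Put $U_0=V_0$ and $U_j=V_j-V_{j-1}$ for $j\ge1$.

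Then $v=\sum_jU_j$, each $U_j$ is constant on the $r_j$-clusters, and $|U_j|\le2^{1-j}$. At most $n$ of the $U_j$ are nonzero, since the partition can be properly refined at most $n-1$ times.

Apply (9) to each nonzero $2^{j-1}U_j$, rescale, and add the results. This gives a function $g$ with

$$\|g\|_p\lesssim\sqrt n\sum_j2^{-j}(2^jn^2)^p\lesssim\sqrt n.$$

The supremum norm and the Lipschitz constant of $v-g$ are $O(n^4e^{-n})$, hence at most $1/2$. Repeat the construction with $2(v-g)$ in place of $v$, and so on. Summing the resulting geometric series proves the lemma. □

**Theorem 4.** *The following statements hold, with constants depending only on the dimension:*

(i) $\Lambda_1(n)=\lambda(R)=1/2$ *for* $n\ge3$;

(ii) $\displaystyle\Lambda_2(n)=\frac{\ln\ln n-\ln\ln\ln n+O(1)}{\ln n}$ *as* $n\to\infty$;

(iii) $\Lambda_m(n)\asymp n^{-(m-2)/(2m-2)}$ *for each* $m\ge3$;

(iv) $\Lambda_\infty(n)\asymp n^{-1/2}$.

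*The rates in* (ii) *and* (iii) *are attained by regular grids, and the rate in* (iv) *by regular simplices.*

Statement (i) is included for comparison. Its lower bound also follows from the theorem of Okamura and Seymour (1981), since a path with one added vertex is outerplanar.

**Proof.** *Step 1 (the line).* For balanced $\nu$ on $R$, put $N(t)=\sum_{x>t}\nu_x$. Then $E_{1/2}(\nu)=\int N^2$ and $\nu(h)=\int h'N$ for Lipschitz $h$. Hence $\|h\|_{1/2}^2\le\int h'^2$.

For an input $f$, the function $h(x)=f(x)-|x|$ is 2-Lipschitz, nondecreasing for $x<0$, and nonincreasing for $x>0$. Also $h(T)+h(-T)\ge0$. Thus

$$\int_{-T}^Th'^2\le2\big(2h(0)-h(T)-h(-T)\big)\le4f(0),$$

and Lemma 1 gives $\lambda(R)\ge1/2$. Conversely, the input $(1,2,1)$ on $\{0,1,2\}$ produces a four-cycle. Its alternating vector has $E_p=4-2\cdot4^p$, which forces $p\le1/2$.

*Step 2 (lower bound in $R^m$, $m\ge2$).* Let $S$ have $n$ points. Translate and rescale so that $0\in S$ and the input has $\min f=f(0)=1$. Extend $f$ to $R^m$ by (3), which preserves its minimum. For $p\le1/(4m)$, take $w$ from Lemma 2, applied to $R^m$ with $q=1/2$.

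Put $\Delta(x)=\big|\nabla f(x)-x/|x|\big|\le2$. By (5) and (6), almost everywhere,

$$|w|\lesssim(1+|x|)^{2p-1},\qquad|\nabla w|\lesssim(1+|x|)^{2p-1}\Big(\Delta+\frac1{1+|x|}\Big).$$

Since $|\nabla f|\le1$, one has $\Delta^2\le2(1-\partial_rf)$, where $\partial_r$ is the radial derivative. Since $f(0)=1$ and $f(x)\ge|x|-1$, the integral of $\Delta^2$ along almost every ray is at most 4. Hence

$$\int_{|x|\le2R}\Delta^2\lesssim R^{m-1}.$$

Use a smooth dyadic partition of unity to write $w=\sum_Rw_R$, with $R=1,2,4,\dots$. Here $w_R$ is supported in $|x|\le2R$, and also in $|x|\ge R/2$ if $R>1$. It satisfies $|\nabla w_R|\lesssim R^{2p-1}(\Delta+1/R)$. Lemma 7 applies to a constant multiple of $R^{1-2p}w_R$, with $\eta=R^{m-1}$. On $S$, it gives

$$\|w_R\|_p^2\lesssim R^{4p-2+(m-1)\kappa}\,n(np)^{-\kappa}=R^{2p-\kappa}\,n(np)^{-\kappa}.$$

As $2p-\kappa\le-1/m$, the seminorms are summable over $R$, and $p^2\|w\|_p^2\lesssim p(np)^{1-\kappa}$. By Lemma 2(ii), there is $c_m>0$ such that

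$$p\le c_m\ \text{ and }\ p\,(np)^{1-\kappa}\le c_m\quad\Longrightarrow\quad p\le\Lambda_m(n).\tag{10}$$

*Step 3 (grids).* Let $S=\{1,\dots,N\}^m$, $n=N^m$ and $p=\lambda(S)\in(0,1]$. With $\kappa=(2-2p)/m$ as before, we show that

$$p\,(np)^{1-\kappa}\lesssim1.\tag{11}$$

Put $\ell=\lceil p^{-1/m}\rceil$, so that $(N/\ell)^m\asymp np$. If $N<4\ell$, then $np\lesssim1$ and (11) holds.

Otherwise, consider the blocks $2\ell z+\{1,\dots,\ell\}^m$, where $z$ has integer coordinates with $0\le z_i<2\lfloor N/(4\ell)\rfloor$. They lie in $S$, at mutual distances at least $\ell$. Group them into $M\asymp np$ pairs of neighbours, each pair having diameter at most $D=3\sqrt m\,\ell$. Let $\nu_i$ be the difference of the uniform probability vectors on the two blocks of the $i$th pair.

The number $E_p(\nu_i)$ is at most the mean of $D^{2p}-|x-z|^{2p}$ over $x,z$ in one block. Therefore

$$E_p(\nu_i)\le D^{2p}\Big(\ell^{-m}+2p\,\ell^{-2m}\sum_{x\ne z}\ln\frac D{|x-z|}\Big)\lesssim p\,\ell^{2p},$$

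because the proportion of pairs with $0<|x-z|\le t\ell$ is $O(t^m)$.

Choose signs such that $\nu=\sum_i\epsilon_i\nu_i$ has $E_p(\nu)\lesssim Mp\ell^{2p}$. Let $w$ be a 1-Lipschitz function equal to $\pm\ell/2$ on each block, with the sign of $\nu$. Then $\nu(w)=M\ell$, and Lemma 3 gives

$$M^2\ell^2\lesssim p^{-2}N^{2-2p}\cdot Mp\,\ell^{2p}.$$

Thus $pM(\ell/N)^{2-2p}\lesssim1$, which is (11).

*Step 4 (the rates).* If $m=2$, then $p(np)^{1-\kappa}=p(np)^p\asymp pn^p$. The function $pn^p$ is increasing in $p$. For a constant $c>0$, the equation $pn^p=c$ reads $te^t=c\ln n$ with $t=p\ln n$. Its root satisfies $t=\ln\ln n-\ln\ln\ln n+O(1)$. So (10) and (11) give (ii) when $n$ is a square.

If $m\ge3$, then

$$p(np)^{1-\kappa}=p^{2-2/m}\,n^{1-2/m}\,(np)^{2p/m}.$$

The last factor is at least 1 when $p\ge1/n$, and it is bounded when $p\le n^{-(m-2)/(2m-2)}$. So (10) and (11) give (iii) when $n$ is an $m$th power.

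In both cases, monotonicity in $n$ extends the result to all $n$.

*Step 5 (Hilbert space).* By Lemma 2(i) with $q=1/2$, the function $w$ is bounded and Lipschitz with absolute constants. For large $n$ and $p\le1/\ln n$, Lemma 8 gives $p\|w\|_p\lesssim p\sqrt n$. By Lemma 2(ii), $\Lambda_\infty(n)\gtrsim n^{-1/2}$. Small values of $n$ follow by monotonicity.

Conversely, take a regular simplex with $n$ vertices and unit edges. Let $\nu$ equal $1$ on $\lfloor n/2\rfloor$ vertices and $-1$ on as many others, and let $w(x)=\nu_x/2$. Then $\nu(w)=E_p(\nu)=\lfloor n/2\rfloor$. Lemma 3 gives $\lambda(S)\le4\lfloor n/2\rfloor^{-1/2}$. □

**Corollary 2.** *There is an absolute constant $c>0$ such that every metric space $S$ of $n$ points satisfies $\lambda(S)\ge c\,\min(1,\alpha(S))/\sqrt n$.*

**Proof.** Put $q=\min(1,\alpha(S))$. The space $(S,d^q)$ is Euclidean, and $f^q$ is an input for it whenever $f$ is an input for $S$. Apply Theorem 4(iv). □

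## 7. Examples of application to sets of landmarks

*Porous sets.* A planar set is porous if, for some $c>0$, every disc of radius $r$ contains a disc of radius $cr$ that misses the set. This is equivalent to having Assouad dimension less than 2 (Luukkainen, 1998). By Theorem 2, a planar set of landmarks has a positive safe exponent exactly when it is porous. For instance, one exponent serves any number of landmarks placed on a fixed finite system of straight walls, or on a Sierpiński carpet.

*The square.* By Theorem 3, one can add a single point to the Euclidean square $[0,1]^2$ in such a way that no positive power of the resulting metric is Hilbertian.

*A set separating Theorems 2 and 3.* The compact set $S=\{0,1,\frac12,\frac13,\dots\}^2$ has upper box dimension at most 1. Its Assouad dimension is 2, as the points $(1/i,1/j)$ with $N\le i,j\le2N$ show. Every input therefore has a positive exponent of its own, but no exponent serves them all.

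*The hypothesis $\alpha(S)>0$.* Consider the four lines $(t,\pm1,0)$ and $(t,0,\pm1)$ in $R^3$ with the maximum norm. Their union has Assouad dimension 1. The proof of Theorem 3.1 of Doust, Sánchez, and Weston (2014) shows that it has no admissible exponent. The dimension condition alone is thus not sufficient in Theorem 2.

## 8. Conclusion

For a learning set that is itself embeddable, the exponent can be fixed before any metric input is seen exactly when the Assouad dimension is less than 2. For $n$ Euclidean landmarks, the worst safe exponent was determined in every dimension. It is always of larger order than the general bound $1/n$, and in the plane it decreases only logarithmically.

Two questions remain open. The inequality $\lambda(S)\le1-\frac12\dim_AS$ is an equality for the line, and we do not know for which other dimensions equality can occur. We also do not know whether the sufficiency part of Theorem 3 holds without finite Assouad dimension.
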